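# A sharp thermal limit on conduction delays in large networks of unmyelinated fibers

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat balance puts only a weak lower bound on the diameter of neural fibers. This article shows that it also bounds conduction delays, whatever diameters, tapering and routes are chosen. The model consists of point-like groups of neurons joined by unmyelinated fibers. Velocity is proportional to the square root of diameter, and heat per spike is proportional to membrane area. Temperature obeys the steady bioheat equation in unbounded, uniformly perfused tissue.

Suppose that the network carries $F$ spikes per second, that its connectivity has second eigenvalue at most $\lambda$, and that no ball of radius about 1.4 cm holds more than a third of it. If the temperature stays in the safe range, the longest delay satisfies

$$\tau^2\ \ge\ \frac{(\arccos\lambda)^3}{2\pi^2}\,\frac FK ,$$

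where $K$ is a constant of the tissue. The coefficient is best possible for every $\lambda\in[0.15,1)$, and for the extremal networks constructed here the optimal layout is asymptotically unique up to conformal maps. For uniform all-to-all traffic among many groups, the least delay is determined to within 5.5%. The constructions use continuous fiber bundles and ignore volume exclusion and molecular limits on diameter. With human parameters, the all-to-all bound is 4.4 ms for a temperature rise of 5 K, and 22 ms for a rise of 0.2 K.

## 1 Introduction

Fast axons are expensive. The velocity of an unmyelinated fiber grows as the square root of its diameter (Hodgkin, 1954), while the sodium that enters during a spike grows with membrane area. Karbowski (2009) computed the heat released in pumping this sodium out, and balanced it against cerebral blood flow. He obtained a lower bound on fiber diameter, at least ten times below the average cortical value, and concluded that heat restricts neuroanatomy very little. That calculation assumes a single effective diameter and a fixed volume fraction of fibers. What remains of the constraint when these assumptions are dropped? Can a brain become arbitrarily fast by shrinking, by spreading out, or by thickening its fibers in well chosen places? If not, what is the fastest wiring that does not overheat?

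This article answers these questions for unmyelinated fibers. The bound on diameter disappears, but a bound on delay takes its place. Once the network is a few times larger than the thermal length of the tissue, this bound involves neither fiber diameter nor brain size. We find its exact constant in terms of the second eigenvalue $\lambda$ of the connectivity, for $0.15\le\lambda<1$. We also construct wirings that approach it when heat is the only constraint. The results rest on one observation: a spike dissipates power proportional to the cube of its velocity, and in three dimensions this makes the local heat constraint conformally invariant.

## 2 Methods

### 2.1 Heat and velocity of a spike.

A spike that traverses a length $ds$ of a fiber of diameter $d$ releases the heat $\varepsilon\pi d\,ds$. The action potential term in Eq. (19) of Karbowski (2009) gives

$$\varepsilon=\tfrac13\,(C+\delta C)(V_{Na}-V_o)(3V_{Na}-2V_K-V_o),$$

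where $C+\delta C$ is the effective capacitance per area, and $V_{Na}$, $V_K$, $V_o$ are the reversal and resting potentials. We treat $\varepsilon$ as a constant. Resting and synaptic heat are omitted, since including them could only strengthen the lower bounds.

The velocity is $v=\beta\sqrt d$. A traveling spike therefore dissipates the power

$$\varepsilon\pi d\,v=b\,v^3,\qquad b=\pi\varepsilon/\beta^2 . \tag{1}$$

### 2.2 Connectome and wiring.

The network consists of $n$ modules, which are groups of neurons. A *connectome* is a matrix $F_{ij}\ge0$ giving the number of spikes per second sent from module $i$ to module $j$. We put

$$F=\sum_{ij}F_{ij},\qquad p_{ij}=\frac{F_{ij}+F_{ji}}{2F},\qquad \mu_i=\sum_j p_{ij},$$

and assume that every *weight* $\mu_i$ is positive. The second eigenvalue of the connectome is

$$\lambda_2=\max\Big\{\sum_{ij}p_{ij}u_iu_j:\ \sum_i\mu_iu_i=0,\ \sum_i\mu_iu_i^2=1\Big\}. \tag{2}$$

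It is close to 1 for networks that split into weakly coupled parts. It is 0 for all-to-all traffic, $F_{ij}=F\mu_i\mu_j$.

A *placement* assigns distinct points $x_i\in\mathbb R^3$ to the modules. A spike follows a Lipschitz path $\gamma:[0,t_\gamma]\to\mathbb R^3$, along which the fiber has diameter $|\gamma'|^2/\beta^2$. A *wiring* is a measure $\Pi$ on paths that gives mass $F_{ij}$ to the paths from $x_i$ to $x_j$. This allows arbitrary routes and tapering, as well as relays. A spike on a branched axon is counted once, with any one of its targets, because the other branches only add heat.

The longest delay is $\tau=\sup t_\gamma$, and the mean delay is $\bar\tau=F^{-1}\int t_\gamma\,d\Pi$. By Eq. (1), the heat source is $bJ$, where the *load* $J$ is the measure

$$J(B)=\int\!\!\int_0^{t_\gamma}|\gamma'(t)|^3\,\mathbf 1_B(\gamma(t))\,dt\,d\Pi(\gamma). \tag{3}$$

### 2.3 Heat balance.

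The excess $T$ of tissue temperature over arterial temperature obeys the steady bioheat equation (Pennes, 1948),

$$-\kappa\nabla^2T+wT=bJ,\qquad w=\rho_{bl}c_{bl}\,\mathrm{CBF}.$$

Here $\kappa$ is the thermal conductivity, $\rho_{bl}c_{bl}$ is the heat capacity of blood per volume, and CBF is the blood flow rate. Scalp cooling is neglected, as it is in Karbowski's diameter bound, and the perfused medium is taken to be unbounded. Thus

$$T=b\,G*J,\qquad G(x)=\frac{e^{-\xi|x|}}{4\pi\kappa|x|},\qquad \xi=\sqrt{w/\kappa}.$$

A wiring is *safe* if $T\le\Delta T$ almost everywhere. Since $\int G=1/w$, a uniform load is safe exactly when its density is at most

$$K=\frac{w\,\Delta T}{b}=\frac{\rho_{bl}c_{bl}\,\mathrm{CBF}\,\Delta T\,\beta^2}{\pi\varepsilon}. \tag{4}$$

The parameters of Karbowski (2009) for the human brain are:

- $\varepsilon=7.2\cdot10^{-4}$ J/m², at resting ionic concentrations;
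- $\beta^2=5.3\cdot10^6$ m/s², that is, 2.3 m/s at a diameter of 1 μm;
- $w=3.6\cdot10^4$ W/(m³K), $\kappa=0.5$ W/(m K), and $\Delta T=5$ K.

They give $\xi^{-1}=3.7$ mm and $K=4.2\cdot10^{14}$ s⁻³.

### 2.4 Size of the network.

A placement has *spread* $r>0$ if no closed ball of radius $r$ carries more than 1/3 of the weight $\mu$. It is *large* if it has spread $15/(4\xi)\approx1.4$ cm. We define

$$\chi=1\ \text{ if }\ \xi r\ge\tfrac{15}{4},\qquad \chi=1+\frac{54}{(\xi r)^2}\ \text{ otherwise}. \tag{5}$$

Below, $c$ denotes absolute constants whose values may change from line to line.

## 3 Results

### 3.1 Heat balance as a conformal constraint.

For $x_0\in\mathbb R^3$ and $R>0$, put $s=|x-x_0|$ and consider the stereographic projection onto the unit sphere $S^3\subset\mathbb R^4$:

$$X(x)=\frac{\big(2R(x-x_0),\ s^2-R^2\big)}{R^2+s^2}.$$

It multiplies lengths by $\rho(x)=2R/(R^2+s^2)$, and $\int\rho^3dx=2\pi^2$ is the volume of $S^3$. Let $\vartheta_\gamma$ be the angle between the images of the two ends of $\gamma$.

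**Lemma 1.** *Let $r>0$ and $R\ge r/\sqrt3$, and let $\chi$ be given by Eq. (5). Every safe wiring satisfies*

$$\int\frac{\vartheta_\gamma^3}{t_\gamma^2}\,d\Pi\ \le\ 2\pi^2\chi K. \tag{6}$$

*Proof.* By Hölder's inequality,

$$\vartheta_\gamma\le\int\rho(\gamma)|\gamma'|\,dt\le t_\gamma^{2/3}\Big(\int\rho(\gamma)^3|\gamma'|^3dt\Big)^{1/3}.$$

So the left side of Eq. (6) is at most $\int\psi\,dJ$, where $\psi=\rho^3$.

Put $h=w\psi-\kappa\nabla^2\psi$. Then $\psi=G*h\le G*h_+$, and Tonelli's theorem gives

$$b\int\psi\,dJ\le\int T\,h_+\,dx\le\Delta T\int h_+\,dx .$$

It remains to show that $\int h_+\le\chi w\int\psi$. With $y=s^2/R^2$, differentiation gives

$$R^2\,\frac{\nabla^2\psi}{\psi}=\frac{30y-18}{(1+y)^2}=\frac{75}{16}-\frac{3(5y-11)^2}{16(1+y)^2}.$$

This quantity lies between $-18$ and $75/16$. If $\xi r\ge15/4$, then $\xi^2R^2\ge75/16$. Hence $h\ge0$ and $\int h_+=\int h=w\int\psi$. Otherwise, $h\le w\psi\,(1+18/(\xi R)^2)\le\chi w\psi$. ∎

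For large networks, conduction thus contributes no correction at all.

The lemma also does not depend on how heat is distributed at the scale of single fibers. Suppose only that the averages of $T$ over balls of radius $a$ are at most $\Delta T$. Applying the proof to the averaged load, and using $|\nabla\ln\psi|\le3/R$, gives Eq. (6) with $K$ replaced by $e^{3a/R}K$. For $a=10$ μm and a large network, the change is below 0.4%.

### 3.2 Lower bound on delay for an arbitrary connectome.

**Theorem 1.** *Let $\lambda_2\le\lambda$, where $-1\le\lambda\le1$. For every placement with spread $r$ and every safe wiring,*

$$\tau^2\ge\frac{(\arccos\lambda)^3}{2\pi^2}\,\frac{F}{\chi K},\qquad \bar\tau^2\ge\frac{\big(\tfrac43(1-\lambda)\big)^3}{2\pi^2}\,\frac{F}{\chi K}. \tag{7}$$

*Proof.* We first choose the projection so that the network is balanced on the sphere, following Hersch (1970). Consider

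$$\Phi(x_0,R)=\sum_i\mu_i\ln\frac{R}{R^2+|x_i-x_0|^2}.$$

All modules but one lie at least half the minimal spacing away from $x_0$, and every $\mu_i\le1/3$. Hence $\Phi\le\frac13\ln R+\text{const}$ for $R\le1$, uniformly in $x_0$. Also $\Phi\le-\ln R$, and $\Phi\to-\infty$ as $|x_0|\to\infty$ with $R$ in a compact interval. So $\Phi$ attains a maximum. With $X_i=X(x_i)$, the vanishing of its derivatives there reads

$$\sum_i\mu_iX_i=0. \tag{8}$$

This projection has $R\ge r/\sqrt3$. Otherwise, the modules with $|x_i-x_0|>r$ would have fourth coordinate above $1/2$. They carry weight at least $2/3$, and the remaining modules have fourth coordinate at least $-1$, which contradicts Eq. (8). So Lemma 1 applies.

Write $\langle\cdot\rangle$ for the average over pairs with weights $p_{ij}$, and put $t=X_i\cdot X_j=\cos\vartheta$. Applying Eq. (2) to the four coordinates of $X_i$ gives $\langle t\rangle\le\lambda$.

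The function $g(t)=(\arccos t)^3$ is decreasing. It is also convex, because $g'=-3\vartheta^2/\sin\vartheta$ and $\vartheta^2/\sin\vartheta$ increases with $\vartheta$. Lemma 1 and Jensen's inequality give

$$\frac{2\pi^2\chi K\tau^2}{F}\ \ge\ \langle g(t)\rangle\ \ge\ g(\langle t\rangle)\ \ge\ g(\lambda). \tag{9}$$

This is the first bound.

For the second, Hölder's inequality and Eq. (6) give

$$\Big(\int\vartheta_\gamma\,d\Pi\Big)^3\le2\pi^2\chi K\,(F\bar\tau)^2 .$$

The elementary inequality $1-\cos\vartheta\le\frac34\vartheta$ gives $\langle\vartheta\rangle\ge\frac43(1-\lambda)$, which completes the proof. ∎

### 3.3 All-to-all traffic.

When every module communicates with every other, the angles $\vartheta$ cannot all be equal, and Jensen's inequality can be improved.

**Theorem 2.** *Let $F_{ij}=F\mu_i\mu_j$ and $\alpha_0=\arccos(-1/4)$. For every placement with spread $r$ and every safe wiring,*

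$$\tau^2\ge\frac{2\alpha_0^3}{5\pi^2}\,\frac F{\chi K},\qquad\text{so that}\qquad \tau\ge0.4957\sqrt{F/(\chi K)}. \tag{10}$$

*Proof.* Use the projection of Eq. (8). Then $\langle t\rangle=|\sum_i\mu_iX_i|^2=0$. The $4\times4$ matrix $S=\sum_i\mu_iX_iX_i^{\mathsf T}$ has trace 1, so $\langle t^2\rangle=\operatorname{tr}S^2\ge1/4$.

Let $P(t)=P_0+P_1t+P_2t^2$ be tangent to $g$ at $t=-1/4$ and satisfy $P(1)=0$. Appendix A shows that $P_2>0$ and that $g\ge P$ on $[-1,1]$. Therefore

$$\langle g\rangle\ge P_0+\tfrac14P_2=\tfrac15P(1)+\tfrac45P(-\tfrac14)=\tfrac45\alpha_0^3 .$$

The first inequality in Eq. (9) now gives Eq. (10). ∎

### 3.4 Wirings that approach the bound.

Let $\sigma$ be the uniform probability measure on $S^3$. For each $n$, divide $S^3$ into cells $C_1,\dots,C_n$ of measure $1/n$, with largest diameter tending to 0 as $n\to\infty$. Such partitions exist (Leopardi, 2009).

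Given $\lambda=\cos\alpha$, let $(Y,Z)$ be a uniformly random pair of points of $S^3$ at angle $\alpha$. The *fixed-angle connectome* is

$$F_{ij}=F\,\Pr(Y\in C_i,\ Z\in C_j).$$

Appendix B shows that it has $\lambda_2\le\lambda$ whenever $0.15\le\lambda<1$.

**Theorem 3.** *Consider one of the following cases:*

- *(a) the fixed-angle connectome with $\lambda\in[0.15,1)$, and $H=(\arccos\lambda)^3/(2\pi^2)$;*
- *(b) uniform all-to-all traffic, $F_{ij}=F/n^2$, and $H=(\pi^2-3)/(8\pi)$;*
- *(c) any connectome in which each module sends and receives $F/n$, and $H=(\pi^2-3)/\pi$.*

*For every $\eta>0$ and all sufficiently large $n$, there are a large placement and a safe wiring with*

$$\tau^2=(1+\eta)\,HF/K .$$

*The wiring lies in a bounded region and has bounded fiber diameters. In case (c), the placement and the routes are the same for all such connectomes.*

Case (a) shows that the first bound in Eq. (7) cannot be improved for large placements when $0.15\le\lambda<1$. Case (b) and Theorem 2 confine the least all-to-all delay, for large placements and $n\to\infty$, between $0.4957\sqrt{F/K}$ and $0.5229\sqrt{F/K}$. Case (c) shows that Theorem 1 gives the correct order for every such connectome with $\lambda_2$ bounded away from 1.

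The proof uses the following estimate for a single tract, derived in Appendix C.

**Lemma 2.** *Two points at distance $l$ can be joined by a bundle of paths of any prescribed duration $t_0$, with bounded speeds, that carries unit traffic and raises the temperature everywhere by at most*

$$c\,\frac{\Delta T}{K}\,\frac{\ln^2(1+\xi l)}{t_0^2}. \tag{11}$$

*Proof of Theorem 3.* Fix the projection with $x_0=0$ and $R=10/\xi$.

*Step 1: an ideal wiring with uniform temperature.* In case (a), take $(Y,Z)$ as above. In case (b), take $Y$ and $Z$ independent and uniform. Join them by the shorter great-circle arc, traversed at constant angular speed in time $t_1$. Map this arc to $\mathbb R^3$ by $X^{-1}$, and give the resulting family of paths total traffic $F$.

By Eq. (3), the measure $\rho^3J$, carried to $S^3$, is rotation invariant and has mass $F\langle\vartheta^3\rangle/t_1^2$. It is therefore a multiple of the volume measure $\rho^3dx$. Hence $J$ has the constant density

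$$\frac{F\langle\vartheta^3\rangle}{2\pi^2t_1^2}=\frac{HF}{t_1^2}. \tag{12}$$

In case (b) we used

$$\langle\vartheta^3\rangle=\frac2\pi\int_0^\pi\vartheta^3\sin^2\vartheta\,d\vartheta=\frac{\pi(\pi^2-3)}4 .$$

In case (c), choose $(i,j)$ with probability $F_{ij}/F$. Take $Y$ and $Z$ uniform in $C_i$ and $C_j$, and take an independent uniform point $W\in S^3$. Travel from $Y$ to $W$ and then to $Z$, spending the time $t_1/2$ on each arc. Each arc is distributed as in case (b), so the load is $2\cdot4=8$ times larger. Eq. (12) again holds with the stated $H$.

*Step 2: removing distant paths.* Call an ideal path *bad* if it leaves the ball $|x|\le L$, where $L>R$. One of its arcs then comes within angle $2R/L$ of the pole of $S^3$.

Mark at most $cL/R$ equally spaced times on each arc, so that consecutive marked points are within angle $R/L$. Every marked point is uniformly distributed, and on a bad path one of them lies within angle $3R/L$ of the pole. So the fraction of bad paths is at most

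$$c\,(L/R)(R/L)^3=c\,(R/L)^2 .$$

*Step 3: placing the modules.* If $C_i$ meets the image of the ball $|x|\le L$, choose $x_i$ in that ball with $X(x_i)\in C_i$. Put the other modules at further distinct points of the ball. Each end of a good path is then within a distance $l_n$ of the module of its cell, where $l_n\to0$ as $n\to\infty$ for fixed $L$.

This placement is large. In $\mathbb R^3$, the measure $\sigma$ has density at most $4/(\pi^2R^3)$, so a ball of radius $19/(4\xi)$ has measure less than 0.19. For large $n$, the modules of the first kind in any ball of radius $15/(4\xi)$ have their cells inside the concentric ball of radius $19/(4\xi)$. The modules of the second kind have total weight below 0.1 once $L$ is large.

*Step 4: completing the wiring.* Put $t_1=(1-2\delta)\tau$, with $\delta>0$ small. Connect both ends of each good path to their modules by Lemma 2, allowing the time $\delta\tau$ for each end. Replace each bad path by a direct bundle from Lemma 2, of duration $\tau$ and with $l\le2L$.

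The resulting wiring has the required traffic $F_{ij}$. Since temperature is additive in the load, Eqs. (11) and (12) give

$$\frac T{\Delta T}\le\frac F{K\tau^2}\left[\frac H{(1-2\delta)^2}+c\,\frac{R^2}{L^2}\ln^2(1+2\xi L)+\frac c{\delta^2}\ln^2(1+\xi l_n)\right].$$

Choose first $\delta$ small, then $L$ large, and then $n$ large. The bracket is then at most $(1+\eta)H$, so the wiring is safe for the stated $\tau$. All paths stay in a bounded region and have bounded speed. In case (c), neither the choice of these parameters nor the distribution of paths for a given pair $(i,j)$ depends on the connectome. ∎

In the ideal wiring of Step 1, fibers run along circular arcs. The diameter of each fiber varies as $(R^2+|x|^2)^2$, and the whole tissue is at the same temperature.

### 3.5 Uniqueness of the optimal layout.

For the fixed-angle connectome, no essentially different arrangement of the modules is as fast.

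**Theorem 4.** *Take the fixed-angle connectome with $\lambda=\cos\alpha\in[0.15,1)$. Suppose that a large placement has a safe wiring with $\tau^2\le(1+\eta)\alpha^3F/(2\pi^2K)$. Then there are a stereographic projection $X$ and an orthogonal $4\times4$ matrix $O$ such that*

$$\sum_i\int_{C_i}|X(x_i)-Oy|^2\,d\sigma(y)\le c_\lambda\,\eta,$$

*where $c_\lambda$ depends only on $\lambda$.*

*Proof.* Use the projection of Eq. (8), and put $U(y)=X(x_i)$ for $y\in C_i$. Then $U$ has mean zero and $|U|=1$. By Eq. (9), $\arccos\langle t\rangle\le\alpha(1+\eta/3)$, so $\langle t\rangle\ge\lambda-\alpha\eta/3$.

Let $My$, with $M$ a matrix, be the projection of $U$ onto the spherical harmonics of degree 1. By Appendix B, all higher degrees have eigenvalues at most $\lambda-\omega$, for some $\omega>0$ depending only on $\lambda$. In the norm of $L^2(\sigma)$ this gives $\langle t\rangle\le\lambda-\omega\|U-My\|^2$. Hence

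$$\|U-My\|^2\le\frac{\alpha\eta}{3\omega}.$$

Since $\|My\|\le1$, we have $|My|\le2$ on $S^3$. Using $|U|=1$,

$$\|y\cdot(M^{\mathsf T}M-I)y\|\le3\,\big\||My|-1\big\|\le3\,\|U-My\| .$$

The left side is a norm of the symmetric matrix $M^{\mathsf T}M-I$. So the singular values of $M$ differ from 1 by at most $c\|U-My\|$. Taking $O$ from the polar decomposition of $M$ proves the claim. ∎

The modules of a nearly optimal layout are thus distributed with a density close, in the weak sense, to a multiple of $(R^2+|x-x_0|^2)^{-3}$.

### 3.6 Fiber diameter, brain size, and numerical estimates.

Take a wiring from Theorem 3, multiply its traffic by $k$, and slow all paths by the factor $\sqrt k$. The load (3) is unchanged. The wiring therefore stays safe and equally close to optimal, while all diameters are divided by $k$. The extra traffic can come from more neurons firing at the same rate. Heat alone thus imposes no lower bound on diameter. This is consistent with Eq. (22) of Karbowski (2009), because the volume fraction of fibers, held fixed there, tends to zero here.

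Some condition on size is needed for the delay bound. By Lemma 2, any connectome placed in a region of diameter $l\le1/\xi$ can be wired safely with $\tau^2\le c(\xi l)^2F/K$. When $r$ is comparable to $l$, this has the same dependence on size as the factor $1/\chi$ in Eq. (7). Very small brains can gain speed through conduction, but the gain in Eq. (7) ends at a spread of about 1.4 cm.

Table 1 evaluates the bounds for $2\cdot10^{10}$ neurons firing at 1.7 Hz, the human values in Karbowski (2009), with every spike counted in the traffic. The last column corresponds to the temperature excess found in normal conditions.

**Table 1.** Lower bounds on the longest delay for large placements, with $F=3.4\cdot10^{10}$ s⁻¹.

| Connectome | $\tau\sqrt{K/F}$ | $\Delta T=5$ K | $\Delta T=0.2$ K |
|---|---|---|---|
| All-to-all | 0.496 | 4.4 ms | 22 ms |
| $\lambda_2=0.5$ | 0.241 | 2.2 ms | 11 ms |
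| $\lambda_2=0.9$ | 0.068 | 0.6 ms | 3 ms |

## 4 Discussion

Heat limits the ratio of spike traffic to squared delay. For large all-to-all networks of unmyelinated fibers, $F\le4.07K\tau^2$. Doubling all distances at fixed delay requires fibers four times thicker. Their membrane area then grows eightfold, exactly as the perfused volume does, so nothing is gained. Theorem 1 shows that nonuniform designs cannot escape this balance, and Theorem 3 shows how much they can achieve. Karbowski (2009) used his diameter bound to estimate how slow the thinnest admissible axons would be. The present bound limits how fast any arrangement can be.

The closest studies of delay in neuroscience concern the space occupied by fibers (Ringo et al, 1994; Braitenberg, 2001; Chklovskii et al, 2002; Wen and Chklovskii, 2005). They use scaling arguments within particular designs. To our knowledge, a thermal bound valid for arbitrary wirings, its sharp constant, and the extremal layout have not been given before.

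Several mathematical ingredients are borrowed. The first step of Lemma 1 is the method of extremal length (Ahlfors and Beurling, 1950; Fuglede, 1957). Balancing on a sphere is due to Hersch (1970), and Spielman and Teng (2007) applied it to eigenvalues of geometric graphs. Conformal methods also constrain which graphs can be realized by sphere packings (Benjamini and Schramm, 2009; Lee, 2017). The polynomial minorant in Theorem 2 follows the linear programming method for energies on spheres (Yudin, 1993; Cohn and Kumar, 2007). Routing through a random intermediate point, used in case (c), is due to Valiant and Brebner (1981).

The model has limitations. Myelinated fibers do not obey Eq. (1), so Table 1 describes what a brain could achieve without myelin. Sodium build-up at high firing rates lowers $\varepsilon$, and the bounds must then be computed with its smallest value. Scalp cooling and the extent of the modules are not included.

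The constructions also respect no constraint other than heat. A fiber firing at rate $f$ releases the power $4\varepsilon f/d$ per unit of its own volume. Non-overlapping fibers can therefore reach the thermal limit only if $d\le4\varepsilon f/(w\Delta T)$, which is about 0.03 μm at 1.7 Hz and 5 K. This is below the limit of 0.1 μm set by channel noise (Faisal et al, 2005). For these values, space restricts real axons before heat does. For the thinnest axons the order is reversed when the allowed temperature rise is below about 1.3 K.

Two mathematical questions remain open. The best coefficient in Theorem 1 is not determined for $\lambda<0.15$, and a gap of 5.5% separates the two all-to-all bounds.

## Appendix A: A quadratic lower bound for $(\arccos t)^3$.

We first show that $g''''>0$ on $(-1,1)$. With $s=1-t\in(0,2)$,

$$\arccos t=2\arcsin\sqrt{s/2}=\sqrt{2s}\,\big(1+\tfrac s{12}+\cdots\big),$$

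and all coefficients of the series are positive. Hence

$$g=2^{3/2}\Big(s^{3/2}+\tfrac14s^{5/2}+\sum_{j\ge2}a_js^{j+3/2}\Big),\qquad a_j>0 .$$

The terms with $j\ge2$ have positive fourth derivatives. The first two terms in the bracket contribute $\frac3{64}s^{-5/2}(12-5s)>0$.

Next, $P'(-\frac14)=-12\alpha_0^2/\sqrt{15}$. A secant slope of a quadratic is the mean of its slopes at the two ends, so

$$P'(1)=\alpha_0^2\Big(\frac{12}{\sqrt{15}}-\frac{8\alpha_0}5\Big)>0,$$

since $\alpha_0<1.824$ and $12/\sqrt{15}>3.09$. Thus $P'(1)>P'(-\frac14)$, which gives $P_2>0$.

Suppose that $g(t_*)<P(t_*)$ for some $t_*\in[-1,1]$. Then $t_*$ differs from $-\frac14$ and $1$, and there is $A>0$ for which

$$q(t)=g(t)-P(t)-A\,(t+\tfrac14)^2(t-1)$$

vanishes at $t_*$. This function also vanishes at 1 and has a double zero at $-\frac14$.

By Rolle's theorem, $q'$ has three distinct zeros in $(-1,1)$, and $q''$ has two zeros between them. Since $q''$ is strictly convex, it is positive to the right of these two zeros. So $q'$ increases from its largest zero up to $t=1$, and $q'(1)>0$. But $g'(1)=0$, and therefore

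$$q'(1)=-P'(1)-\tfrac{25}{16}A<0 .$$

This contradiction proves that $g\ge P$.

## Appendix B: Spectrum of the fixed-angle connectome.

Consider the operator on $L^2(S^3,\sigma)$ that averages a function over the points at angle $\alpha$. By the Funk–Hecke formula, it multiplies spherical harmonics of degree $k$ by

$$z_k=\frac{\sin(k+1)\alpha}{(k+1)\sin\alpha}.$$

In particular, $z_1=\cos\alpha=\lambda$. We show that $z_k<\lambda$ for all $k\ge2$ when $0.15\le\lambda<1$. For $k\le5$,

$$\lambda-z_2=\tfrac13(1-\lambda)(1+4\lambda),\qquad \lambda-z_3=2\lambda(1-\lambda^2),$$

$$\lambda-z_4=\tfrac15(1-\lambda)(16\lambda^3+16\lambda^2+4\lambda-1),\qquad \lambda-z_5=\tfrac{16}3\lambda^3(1-\lambda^2).$$

All four are positive, since the cubic factor is increasing and equals 0.014 at $\lambda=0.15$.

For $m=k+1\ge7$, we need $\sin(m\alpha)/m<\sin(2\alpha)/2$. If $m\alpha\le\pi$, this holds because $\sin x/x$ decreases on $(0,\pi]$. If $m\alpha>\pi$, it suffices to show $\sin2\alpha>2/m$. For $\alpha\le\pi/4$ we have $\sin2\alpha\ge4\alpha/\pi>4/m$. For $\pi/4\le\alpha\le\arccos0.15$ we have $\sin2\alpha>0.296>2/7$.

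Since $z_k\to0$, the gap $\omega=\lambda-\sup_{k\ge2}z_k$ is positive. The quadratic form in Eq. (2) is the form of the averaging operator, restricted to functions of mean zero that are constant on cells. Hence $\lambda_2\le\lambda$.

## Appendix C: Temperature of a single tract.

We prove Lemma 2 for two points $x$ and $y$ at distance $l>0$. Put $m=2$ if $\xi l\le1$, and $m=2+\ln(\xi l)$ otherwise. Choose $z$ uniformly in the ball of radius $l/4$ about the midpoint of $x$ and $y$. During the first half of the time, follow

$$\gamma(t)=x+s(t)(z-x),\qquad s(t)=(2t/t_0)^m .$$

During the second half, follow the corresponding path from $y$ to $z$ in reverse. The speed never exceeds $2ml/t_0$. By symmetry, it suffices to estimate the first half.

At time $t$ the speed is at most $l\dot s$. The position has probability density at most $c(sl)^{-3}$, and its distance from $x$ lies between $sl/4$ and $3sl/4$. A point at distance $\ell$ from $x$ is therefore reached only while $4\ell/(3l)\le s\le4\ell/l$. Using $\dot s/s=(2m/t_0)s^{-1/m}$, the load density at that point is at most

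$$c\int\Big(\frac{\dot s}s\Big)^3dt=c\int\Big(\frac{\dot s}s\Big)^2\frac{ds}s\ \le\ c\,\frac{m^2}{t_0^2}\Big(\frac l\ell\Big)^{2/m},$$

and it vanishes for $\ell>l$.

The convolution of two nonnegative, radially decreasing functions is largest at the center. If $\xi l\le1$, we use $G\le1/(4\pi\kappa|x|)$ and obtain

$$G*J\le\frac{c\,l^2}{\kappa t_0^2}=\frac{c\,(\xi l)^2}{w\,t_0^2}.$$

If $\xi l>1$, then $(l/\ell)^{2/m}\le e^2\big(1+1/(\xi\ell)\big)$. The convolutions of $G$ with $1$ and with $1/(\xi\ell)$ are both at most $1/w$, so

$$G*J\le\frac{c\,m^2}{w\,t_0^2}.$$

Multiplying by $b=w\Delta T/K$ gives Eq. (11) in both cases.
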